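# A graph-independent Sauer–Shelah lemma with the optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $d\ge 2$. Let $F$ be a clique in the $n$th power of an arbitrary, possibly infinite graph, and suppose that every projection of $F$ onto $d$ coordinates has chromatic number less than $2^d$. We prove that $\log|F|=O_d(\log^3 n)$, with no dependence on the graph, and we construct examples with $\log|F|=\Omega(\log^3n/\log\log n)$. For each fixed $d$, this determines the logarithm of the chromatic Ramsey number $F_\chi(n,2^d,d+1)$ of Conlon, Fox, Lee and Sudakov up to a factor $O(\log\log n)$. The same bounds describe the largest possible $\ell_\infty$ packing numbers, at scale $2\gamma$, of classes of functions into arbitrary metric spaces whose $d$-point covering numbers at scale $\gamma$ are less than $2^d$.

*Keywords:* Sauer–Shelah lemma; Generalized Ramsey number; Packing number; Entropy

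## 1. Definitions and statement of the main results

Write $[n]=\{1,\dots,n\}$. Logarithms and entropies are in base 2. Let $G=\langle V,E\rangle$ be a simple graph, finite or infinite. Two sequences in $V^n$ are adjacent in the *power* $G^n$ when they are adjacent in $G$ at some coordinate. For $F\subseteq V^n$ and $A\subseteq[n]$, let $F_{|A}$ be the set of restrictions to $A$ of the members of $F$. Let $\chi(F_{|A})$ be the chromatic number of the subgraph of $G^{|A|}$ induced by $F_{|A}$. We say that $F$ *$\chi$-shatters* $A$ if
$$\chi(F_{|A})\ge 2^{|A|}.$$
Finally, let $g(n,d)$ be the supremum of $|F|$ over **all** graphs $G$ and all cliques $F$ in $G^n$ that $\chi$-shatter no set of exactly $d$ coordinates.

**Theorem 1.1.** *For all $n\ge d\ge2$,*
$$\log g(n,d)\le 2^{36d}\log^3 n .$$

**Theorem 1.2.** *There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $2\le d\le n$,*
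$$\log g(n,d)\ge c\,\frac{\log^3n}{\log\log n}.$$

Thus $\log g(n,d)=(\log n)^{3+o(1)}$ for every fixed $d\ge2$. The theorems are proved in Sections 3 and 4.

## 2. Related results and a corollary

If $G$ is a single edge, every $F\subseteq V^n$ is a clique and $\chi$-shattering is ordinary shattering. The Sauer–Shelah lemma [15, 16, 18] then gives $\log|F|=O(d\log n)$.

Cesa-Bianchi and Haussler [6], extending an argument of [2], treated finite graphs. They call a product of $d$ edges of $G$ inside a projection of $F$ a *projected cube*. They show that a clique with no such cube satisfies $\log|F|=O(d\log^2(n|E|))$. A projected cube is a clique of size $2^d$, so their bound also holds for cliques that $\chi$-shatter no $d$-set. Squared logarithms are known to be necessary in closely related covering problems [1, 3, 13].

The factor $|E|$ confines the applications in [6] to totally bounded metric spaces. It cannot be removed if cubes are required: over an infinite complete graph, the constant sequences form an infinite clique with no two-dimensional projected cube. Theorem 1.1 removes it by asking only for the chromatic number of a cube. Theorem 1.2 shows that this costs a third logarithm.

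The function $g$ also has a Ramsey-theoretic description. Conlon, Fox, Lee and Sudakov [8] define $F_\chi(n,p,d+1)$ as the least $N$ such that every $n$-coloring of the edges of $K_N$ has $d$ color classes whose union has chromatic number at least $p$. To distinguish them from vertex colors, we call edge colors *labels*. We have
$$g(n,d)=F_\chi(n,2^d,d+1)-1. \tag{1}$$
Indeed, given a clique $F$, label each pair by a coordinate at which it is adjacent. A proper coloring of $F_{|A}$ then properly colors the pairs with labels in $A$. Conversely, given a labeling of $K_N$, join $(x,i)$ to $(y,i)$ whenever $\{x,y\}$ has label $i$. The sequences $((x,1),\dots,(x,n))$ form a clique in the $n$th power of this graph. Their projection onto a nonempty set $A$ induces a copy of the graph of pairs with labels in $A$.

The best published bounds that we know of for $d=2$ are those of [8]:
$$2^{(\log^2 n)/36}\le F_\chi(n,4,3)\le 2^{O(\sqrt{n\log n})}.$$
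For every fixed $d$, Lee and Tran [11] proved that $F_\chi(n,2^d,d+1)$ is subexponential, answering a question from [8]. By (1) and monotonicity in $p$, our theorems give the following.

**Corollary 2.1.** *Fix $d\ge2$. If $3\le p\le 2^d$, then $\log F_\chi(n,p,d+1)=O_d(\log^3n)$. For $p=2^d$ this is optimal up to a factor $O_d(\log\log n)$.*

The threshold is exact, since $F_\chi(n,2^d+1,d+1)>2^n$. To see this, label each pair in $\{0,1\}^n$ by the first coordinate at which it differs [8].

## 3. Proof of Theorem 1.1

Let $F$ be a set of $N$ elements whose pairs have labels in $[n]$. For a word $a\in[n]^k$, let $G_a$ be the graph of pairs whose label occurs in $a$. Assume that $G_a$ has a proper coloring with $q=2^d-1$ colors whenever $k\le d$. By (1), it suffices to bound $N$. Put
$$\delta=2^{-2d},\quad \varepsilon=2^{-8d},\quad m=\lceil 2\varepsilon^{-2}\log n\rceil,\quad D=4dm\log n,\quad M=d\varepsilon^{-2}D\log n .$$

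Throughout, $X$ is uniform on $F$. All random variables take finitely many values, and $|S|$ denotes the number of values of a variable $S$. Only joint laws matter, so we enlarge the probability space as needed.

For a random word $A\in[n]^k$, $k\le d$, and a variable $S$, both jointly distributed with $X$, define
$$e(A;S)=\min_\phi H\bigl(\phi_{A,S}(X)\mid A,S\bigr).$$
The minimum is over all families in which each $\phi_{a,s}:F\to[q]$ is a proper coloring of $G_a$. This is a conditional form of the chromatic entropy of Alon and Orlitsky [4], restricted to $q$ colors. It is a continuous concave function of the joint law of $(X,A,S)$, and
$$0\le e(A;S,T)\le e(A;S)\le\log q. \tag{2}$$

**Lemma 3.1.** *Let $0\le k\le d$. If $|S|\le N2^{-kM}$, there is a random word $A\in[n]^k$ with $e(A;S)\ge k(1-\delta)$.*

The theorem follows from this lemma. If $N\ge2^{dM}$, take $k=d$ and $S$ constant. We obtain $\log(2^d-1)\ge d-d\delta\ge d-2^{-d}$, which is false. Hence
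$$\log N<dM\le 12d^3\varepsilon^{-4}\log^3n\le2^{36d}\log^3n .$$

We use three standard facts.

* **(E-1)** The total variation distance between two laws is at most the square root of their relative entropy (Pinsker's inequality).
* **(E-2)** The binary entropy function satisfies $H_2(t)\le2\sqrt{t(1-t)}$.
* **(E-3)** If $U,\tilde U\in[q]$ and the laws of $(U,W)$ and $(\tilde U,\tilde W)$ are at total variation distance at most $\eta\le1$, then
$$|H(U\mid W)-H(\tilde U\mid\tilde W)|\le(d+2)\sqrt\eta .$$

For (E-3), couple the two pairs optimally and let $\xi$ indicate disagreement. Then
$$H(U\mid W)\le H(\xi)+H(U\mid W,\xi)\le2\sqrt\eta+\eta d+H(\tilde U\mid\tilde W),$$
and the same holds with the pairs exchanged.

Lemma 3.1 is proved by induction on $k$. We first show that a single rule for choosing $A$ can be made to work against all further side information of limited size. The argument is an entropy decrement in the spirit of [17], combined with Csiszár's inequality for entropy maximizers [9].

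**Lemma 3.2.** *Suppose Lemma 3.1 holds for some $k<d$, and let $|S_0|\le N2^{-(k+1)M}$. Then there are a variable $S$ that determines $S_0$, with $|S|\le N2^{-D}$, and conditional distributions $\kappa(\cdot\mid x,s)$ on $[n]^k$, with the following property. If $T$ is jointly distributed with $(X,S)$, $|T|\le2^D$, and the law of $A$ given $(X,S,T)$ is $\kappa(\cdot\mid X,S)$, then*
$$e(A;S,T)\ge k(1-\delta)-(d+2)\sqrt\varepsilon .$$

**Proof.** For $|S|\le N2^{-kM}$ define
$$\Psi(S)=\max\{H(A\mid X,S):\ A\in[n]^k,\ e(A;S)\ge k(1-\delta)\}.$$
The admissible laws of $(X,S,A)$ form a compact convex set, which is nonempty by hypothesis. Also $0\le\Psi(S)\le k\log n$.

Start with $S=S_0$. Whenever some $T$ with $|T|\le2^D$ satisfies $\Psi(S,T)<\Psi(S)-\varepsilon^2$, replace $S$ by $(S,T)$. There are at most $k\varepsilon^{-2}\log n$ replacements. Since $D(k\varepsilon^{-2}\log n+1)\le M$, every variable considered has at most $N2^{-kM}$ values, so $\Psi$ is defined throughout. The final $S$ also satisfies $|S|2^D\le N$. Let $\kappa$ attain $\Psi(S)$.

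Let $T$ and $A$ be as in the statement, and let $\tilde A$ attain $\Psi(S,T)$. By (2), the law of $(X,S,\tilde A)$ is admissible for $\Psi(S)$. Differentiating the entropy along the segment from the maximizer to this law gives
$$\mathbf E\bigl[-\log\kappa(\tilde A\mid X,S)\bigr]\le\Psi(S).$$
(If $\kappa(\tilde A\mid X,S)$ vanished with positive probability, the derivative would be $+\infty$, contradicting maximality.) Hence the relative entropy of $(X,S,T,\tilde A)$ with respect to $(X,S,T,A)$ is
$$\mathbf E\bigl[-\log\kappa(\tilde A\mid X,S)\bigr]-H(\tilde A\mid X,S,T)\le\Psi(S)-\Psi(S,T)\le\varepsilon^2 .$$
By (E-1), these two laws are at distance at most $\varepsilon$. Apply (E-3) to each family of colorings and use $e(\tilde A;S,T)\ge k(1-\delta)$. □

To lengthen the word, we draw two vertices that share many words and add the label of the pair they form. That label carries at most $\log n$ bits. It therefore says little about whether any particular word is shared, and it creates little dependence between the colors of the two vertices. The second point is a chain-rule argument of the kind used in correlation rounding [14]. Two colors that are almost independent and almost never equal have almost disjoint distributions, and this gains one bit.

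**Proof of Lemma 3.1.** The case $k=0$ is trivial. Assume the lemma for some $k<d$, and let $|S_0|\le N2^{-(k+1)M}$. Take $S$ and $\kappa$ from Lemma 3.2.

*The new word.* Given $(X,S)$, draw a list $L=(A_1,\dots,A_m)$ of independent words with law $\kappa(\cdot\mid X,S)$. Let $B=(B_1,\dots,B_m)$ be independent fair bits, independent of $(X,S,L)$. Put
$$C=\bigl(S,\ B,\ (A_t)_{t:B_t=1}\bigr).$$
Let $(X',L')$, with $L'=(A'_1,\dots,A'_m)$, be a conditionally independent copy of $(X,L)$ given $C$. In particular, $A'_t=A_t$ when $B_t=1$.

Let $J$ be the label of $\{X,X'\}$, with $J=1$ if $X=X'$. Let $\tau$ be uniform on $[m]$ and independent of everything else, and put $b=B_\tau$. The joint law is invariant under exchanging $(X,L)$ with $(X',L')$.

The bit $b$ is fair and independent of $(X,S)$, so conditioning on it does not change the law of $(X,S)$. We claim that, conditionally on $b=1$, the word $(J,A_\tau)\in[n]^{k+1}$ satisfies
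$$e\bigl((J,A_\tau);S\bigr)\ge(k+1)(1-\delta). \tag{3}$$
By (2), the same then holds with $S_0$ in place of $S$, which completes the induction.

To prove (3), fix proper colorings $\phi_{j,a,s}:F\to[q]$ of the graphs $G_{(j,a)}$. Define
$$U_t=\phi_{J,A_t,S}(X),\qquad U=U_\tau,\qquad W=(\tau,S,L,J,U_1,\dots,U_{\tau-1}).$$
Define $U'_t$, $U'$ and $W'$ in the same way from $(X',L')$.

*Step 1: $U$ has large entropy given $W$.* The variable $W$ is equivalent to $(A_\tau,S,T)$, where
$$T=\bigl(\tau,\ (A_t)_{t\ne\tau},\ J,\ U_1,\dots,U_{\tau-1}\bigr),\qquad |T|\le m\,n^{km+1}q^m\le2^D.$$
On the event $b=0$, the word $A_\tau$ is not used in drawing $X'$. So on this event its law given $(X,S,T)$ is $\kappa(\cdot\mid X,S)$. Moreover, $\phi_{J,A_\tau,S}$ is a proper coloring of $G_{A_\tau}$ that is determined by $(A_\tau,S,T)$. Lemma 3.2 gives
$$H(U\mid W,\ b=0)\ge k(1-\delta)-(d+2)\sqrt\varepsilon .$$

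The bits $B_t$ are independent of each other, and $B$ is independent of $(X,S,L)$. Hence
$$I(b;U,W)\le\frac1m\sum_{t=1}^m I(B_t;X,S,L,J)\le\frac1m I(B;X,S,L,J)\le\frac{\log n}{m}\le\frac{\varepsilon^2}2 .$$
By (E-1), the laws of $(U,W)$ given $b=0$ and given $b=1$ are each within $\varepsilon$ of the unconditional law. They are thus within $2\varepsilon$ of each other, and (E-3) yields
$$H(U\mid W,\ b=1)\ge k(1-\delta)-3(d+2)\sqrt\varepsilon . \tag{4}$$

*Step 2: $U$ is almost independent of the second vertex.* Put $R=(B,X',L')$. Given $(S,L)$, the variables $X$ and $R$ are independent. Therefore
$$I(X;R\mid S,L,J)\le I(X;R,J\mid S,L)\le\log n .$$
The sequence $(U_1,\dots,U_m)$ is a function of $(X,S,L,J)$. By the chain rule,
$$I(U;R\mid W)=\frac1m\sum_{t=1}^m I(U_t;R\mid S,L,J,U_1,\dots,U_{t-1})\le\frac{\varepsilon^2}2 .$$
Since $(b,W',U')$ is a function of $(W,R)$, we get $I(U;W',U'\mid W,b)\le\varepsilon^2/2$.

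From now on, all probabilities and entropies are conditional on $b=1$, an event of probability $1/2$. Thus $I(U;W',U'\mid W)\le\varepsilon^2$. Writing $Z=(W,W')$, we obtain
$$H(U\mid Z)\ge H(U\mid W)-\varepsilon^2,\qquad I(U;U'\mid Z)\le\varepsilon^2. \tag{5}$$
By symmetry, $H(U'\mid Z)=H(U\mid Z)$.

*Step 3: $U$ and $U'$ have almost disjoint distributions.* As $b=1$, the values $U$ and $U'$ are assigned to $X$ and $X'$ by the same coloring $\phi_{J,A_\tau,S}$. This coloring is proper on the pairs labeled $J$. So $U=U'$ implies $X=X'$.

For fixed values of $(B,\tau)$, the vertex $X$ is uniform and $C$ takes at most $|S|n^{km}$ values. Each value contributes at most $1/N$ to the probability that $X=X'$. Hence
$$\Pr\{U=U'\}\le\frac{|S|n^{km}}N\le n^{km}2^{-D}\le2^{-m}\le\varepsilon .$$
Let $p$ and $p'$ be the laws of $U$ and $U'$ given $Z$. By (5) and (E-1),
$$\mathbf E\sum_{u=1}^q p(u)p'(u)\le\Pr\{U=U'\}+\varepsilon\le2\varepsilon. \tag{6}$$

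*Step 4: one bit is gained.* For any two laws $p,p'$ on $[q]$, omitting terms with $p(u)+p'(u)=0$, we have
$$H\Bigl(\frac{p+p'}2\Bigr)=\frac{H(p)+H(p')}2+1-\sum_u\frac{p(u)+p'(u)}2\,H_2\Bigl(\frac{p(u)}{p(u)+p'(u)}\Bigr).$$
By (E-2) and the Cauchy–Schwarz inequality, the last sum is at most
$$\sum_u\sqrt{p(u)p'(u)}\le\Bigl(q\sum_up(u)p'(u)\Bigr)^{1/2}.$$

The triple $(J,A_\tau,S)$ is a function of $Z$. By symmetry, $U$ and $U'$ have the same law given this triple, so that law is the conditional expectation of $(p+p')/2$. Using concavity and then (4)–(6), we find
$$
\begin{aligned}
H(U\mid J,A_\tau,S)&\ge \mathbf E\,H\Bigl(\frac{p+p'}2\Bigr)\ \ge\ H(U\mid Z)+1-\sqrt{2q\varepsilon}\\
&\ge k(1-\delta)+1-\bigl(3d+7+\sqrt{2q}\bigr)\sqrt\varepsilon .
\end{aligned}
$$
For $d\ge2$ we have $3d+7+\sqrt{2q}\le2^{2d}$, so the error term is at most $\delta$. The colorings were arbitrary, and (3) follows. □

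## 4. Proof of Theorem 1.2

A *box* in a tournament is a product $R_0\times R_1$ of vertex sets all of whose pairs are arcs. In particular, $R_0$ and $R_1$ are disjoint. We first construct a large tournament that is covered by few boxes. The idea of using one short certificate to rule out all but a few of many conditions is inspired by the unambiguous DNFs of Balodis et al. [5].

**Lemma 4.1.** *Let $Q\ge4$ be a power of two. There is a tournament on $Q^Q$ vertices whose arc set is a union of at most $Q^{25\sqrt Q}$ boxes.*

**Proof.** Let $K$ be the field with $Q$ elements. For $\ell=1,2,4,\dots,Q$ we construct a tournament on $K^\ell$ whose arcs are covered by $\beta(\ell)$ boxes. For $\ell=1$, any tournament gives $\beta(1)\le Q^2$.

Suppose the tournament on $K^\ell$ has been constructed, with $\ell\le Q/2$. Put $r=\lceil\sqrt\ell\,\rceil$ and fix distinct $z_1,\dots,z_\ell\in K$. After padding with zeros, each $u\in K^\ell$ lists the coefficients of $r$ polynomials $P^u_1,\dots,P^u_r$ of degree less than $r$.

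Call two distinct points $(u,v),(u',v')\in K^\ell\times K^\ell$ *special* if there is an $i\in[\ell]$ such that
$$v_i\ne v'_i\quad\text{and}\quad P^u_j(z_i)=P^{u'}_j(z_i)\ \text{ for all } j\in[r]. \tag{7}$$
Call them *ordinary* otherwise. Both notions are symmetric. A special pair has $v\ne v'$, and we orient it as the pair $v,v'$ is oriented. An ordinary pair has $u\ne u'$, since $u=u'$ and $v\ne v'$ imply (7) for some $i$. We orient it as $u,u'$ is oriented. This defines a tournament on $K^{2\ell}$.

For a special ordered pair, record $i$, $v_i$, $v_i'$ and the $r$ common values in (7). There are at most $Q^{r+3}$ records. The ordered pairs consistent with a given record form a product set, and all of them are special.

For an ordinary ordered pair, record an index $j$ with $P^u_j\ne P^{u'}_j$, together with both polynomials. This refutes (7) for every $i$ except those at which the two polynomials agree, and there are at most $r-1$ of these. For each exceptional $i$, record one of the following:

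* the common value $v_i=v'_i$;
* an index $j'$ and the two distinct values $P^u_{j'}(z_i)$ and $P^{u'}_{j'}(z_i)$.

One of these is available because the pair is ordinary. Since $r+1\le Q$, there are at most $Q^{1+2r+3(r-1)}$ records. The ordered pairs consistent with a given record again form a product set, and all of them are ordinary.

Intersect each special product with the condition that $(v,v')$ lies in a given box of the cover for $K^\ell$. Intersect each ordinary product with the same condition on $(u,u')$. The resulting sets are boxes, and they cover all arcs. Hence
$$\beta(2\ell)\le\bigl(Q^{r+3}+Q^{5r-2}\bigr)\beta(\ell)\le Q^{5r}\beta(\ell)\le Q^{10\sqrt\ell}\beta(\ell).$$
Summing the exponents gives $\log_Q\beta(Q)\le2+10(\sqrt Q-1)/(\sqrt2-1)\le25\sqrt Q$. □

We now use this tournament as the alphabet in a product construction modeled on Mubayi's coloring [12] and its variant in [8].

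**Proof of Theorem 1.2.** Let $Q$ be a power of four and put $s=\sqrt Q\log Q$. Let $\mathcal T$ be the tournament of Lemma 4.1, with a cover by at most $2^{25s}$ boxes. We label the pairs of $\mathcal T^s$.

Given a pair, let $t$ be the first position at which its members differ. Name the members $x,y$ so that $x_t\to y_t$. The label consists of

* a box $R_0\times R_1$ of the cover that contains $(x_t,y_t)$, and
* the vector in $\{\to,=,\leftarrow\}^s$ that records the relation of $x_i$ to $y_i$ for every $i$.

The vector determines $t$. There are at most $3^s2^{25s}\le2^{27s}$ labels. The pairs with a given label form a bipartite graph, because exactly one end of each has its $t$th entry in $R_0$.

We show that any two labels together form a 3-colorable graph. Let the first have position $t$ and box $R_0\times R_1$. Let the second have position $t'\ge t$ and box $R'_0\times R'_1$.

*Case 1: $t=t'$.* If $a\in R_0\cap R_1'$ and $a'\in R_1\cap R_0'$, then $a\to a'$ and $a'\to a$, which is impossible. Exchanging the two labels if necessary, we may assume $R_0\cap R_1'=\emptyset$. Color $x$ according to whether $x_t$ lies in $R_0$, in $R'_1$, or in neither. A pair with the first label has exactly one end in the first class. A pair with the second label has exactly one end in the second class. So the coloring is proper.

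*Case 2: $t<t'$.* Write each pair with the first label as $(x,y)$, with $x_t\in R_0$ and $y_t\in R_1$. The relation of $x_{t'}$ to $y_{t'}$ is the same for all these pairs. Hence there is a $j\in\{0,1\}$ such that none of them has $x_{t'}\in R'_j$ and $y_{t'}\in R'_{1-j}$. Put
$$\Gamma=\{x: x_t\in R_0,\ x_{t'}\in R'_j\}\ \cup\ \{x: x_t\notin R_0,\ x_{t'}\in R'_{1-j}\}.$$
By the choice of $j$, the set $\Gamma$ contains no pair with the first label. A pair with the second label agrees at position $t$, so exactly one of its ends lies in $\Gamma$. Give $\Gamma$ one color, and color the remaining points according to whether $x_t\in R_0$. This coloring is proper.

It follows that any $d\ge2$ labels form a graph of chromatic number at most $3\cdot2^{d-2}<2^d$. For large $n$, take the largest $Q$ with $27s\le\log n$. Then $s\ge(\log n)/108$ and $\log Q\le2\log\log n$. By (1),
$$\log g(n,d)\ge sQ\log Q=\frac{s^3}{\log Q}=\Omega\Bigl(\frac{\log^3n}{\log\log n}\Bigr). \qquad\square$$

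**Remark.** Lemma 4.1 also bears on the polynomial bound for finite graphs conjectured in [6]. Give each vertex of $\mathcal T$ one entry for each box: $0$ if it lies in $R_0$, $1$ if it lies in $R_1$, and $*$ otherwise. These vectors form a clique in a power of the three-vertex graph whose only edge is $\{0,1\}$. By the first sentence of Case 1, the clique has no two-dimensional projected cube. Its size is superpolynomial in the number of boxes, so that conjecture fails.

## 5. Applications

Let $\langle Y,\rho\rangle$ be any metric space, not necessarily totally bounded, and give $Y^n$ the maximum metric. Let $\mathcal F$ be a class of functions from a set $\Omega$ to $Y$. For $\boldsymbol x\in\Omega^n$, put
$$\mathcal F_{|\boldsymbol x}=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}.$$
The *covering number* $\mathcal N_\gamma(\mathcal F,n)$ is the supremum over $\boldsymbol x$ of the least number of closed balls of radius $\gamma$ in $Y^n$ that cover $\mathcal F_{|\boldsymbol x}$. The *packing number* $\mathcal M_\gamma(\mathcal F,n)$ is the supremum over $\boldsymbol x$ of the sizes of subsets of $\mathcal F_{|\boldsymbol x}$ whose pairwise distances exceed $\gamma$.

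For binary classes, one value of the growth function below $2^d$ controls all later values. The function $g$ gives the exact analogue for general metric spaces.

**Theorem 5.1.** *Let $n\ge d\ge2$ and $\gamma>0$.*

*(i) If $\mathcal N_\gamma(\mathcal F,d)<2^d$, then*
$$\mathcal M_{2\gamma}(\mathcal F,n)\le g(n,d)\le2^{\,2^{36d}\log^3n}.$$

*(ii) There are a compact space $Y$ and a class $\mathcal F$ such that $\mathcal N_\gamma(\mathcal F,d)<2^d$ and $\mathcal M_\eta(\mathcal F,n)=g(n,d)$ for all $2\gamma\le\eta<4\gamma$.*

A maximal packing is a cover at the same scale. So every class satisfies one of two alternatives: either $\mathcal N_\gamma(\mathcal F,n)\ge2^n$ for all $n\ge2$, or $\log\mathcal N_{2\gamma}(\mathcal F,n)=O(\log^3n)$. Part (i) fails at every packing scale below $2\gamma$. To see this, take the constant functions with values in a ball of radius $\gamma$ in $\ell_\infty$.

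The dependence on the diameter in the next result is polylogarithmic, and no other property of $Y$ enters. For a probability measure $P$ on $\Omega$, write $d_P(f,f')=\int\rho(f,f')\,dP$. We assume these integrands are measurable.

**Theorem 5.2.** *Suppose $Y$ has diameter at most $\Delta$, where $\Delta\ge\gamma$, and $\mathcal N_\gamma(\mathcal F,d)<2^d$ for some $d\ge2$. For every $P$, any $N$ members of $\mathcal F$ at pairwise $d_P$-distance greater than $4\gamma$ satisfy*
$$\log N\le2^{O(d)}\log^3(2\Delta/\gamma).$$

**Proof of Theorem 5.1.** For (i), join two points of $Y$ when their distance exceeds $2\gamma$, and call this graph $G$. A $2\gamma$-packing of $\mathcal F_{|\boldsymbol x}$ is a clique in $G^n$. Every ball of radius $\gamma$ in $Y^d$ is an independent set in $G^d$. So the clique $\chi$-shatters no $d$-set, and its size is at most $g(n,d)$.

For (ii), the construction proving (1) gives a finite graph $G=\langle V,E\rangle$ and a clique $F\subseteq V^n$ of size $g(n,d)$ that $\chi$-shatters no $d$-set. Put distance $4\gamma$ between adjacent vertices and $2\gamma$ between other distinct vertices. This is a metric on $V$. The map $v\mapsto\rho(v,\cdot)$ embeds it isometrically in $Y=[0,4\gamma]^V$ with the maximum metric.

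Regard $F$ as a class of functions from $[n]$ to $Y$. Its members are at pairwise distance $4\gamma$, which gives the stated packing numbers. An independent set in $G^d$ has diameter at most $2\gamma$. Taking the midpoint of its range in each real coordinate shows that it lies in a ball of radius $\gamma$ in $Y^d$. Thus $\mathcal N_\gamma(F,d)<2^d$. □

**Proof of Theorem 5.2.** We use Dudley's sampling argument [10], as in [6]. Assume $N\ge2$. For each pair $f,f'$ of the given functions,
$$P\{\rho(f,f')>2\gamma\}>2\gamma/\Delta .$$
Draw $n=\max\{d,\lceil(\Delta/\gamma)\ln N\rceil\}$ independent points from $P$. The probability that some pair is within $2\gamma$ at every sample point is at most $\binom N2\exp(-2\gamma n/\Delta)<1$. Hence $N\le\mathcal M_{2\gamma}(\mathcal F,n)$.

Put $\Lambda=\log N$. Since $n\le2d\Delta\Lambda/\gamma$, Theorem 5.1 gives
$$\Lambda^{1/3}\le2^{12d}\bigl(\log(2d\Delta/\gamma)+\log\Lambda\bigr).$$
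If the second term in parentheses is the larger, then $\Lambda\le2^{O(d)}$. Otherwise $\Lambda\le2^{36d+3}\log^3(2d\Delta/\gamma)$. The claim follows in both cases. □

## 6. Conclusions

For fixed $d$, the Sauer–Shelah lemma bounds $\log|F|$ by $O(\log n)$ when the graph is one edge, and the theorem of Cesa-Bianchi and Haussler gives $O(\log^2n)$ for each fixed finite graph. We have shown that, uniformly over all graphs and with shattering measured by chromatic number, the correct power of $\log n$ is three.

Two quantitative gaps remain. Our bounds differ by a factor $\log\log n$. Also, the constant in Theorem 1.1 is exponential in $d$, so that theorem is useful only when $d$ is at most a small multiple of $\log n$. We do not know whether this dependence on $d$ is necessary.

The assumption that $F$ is a clique is essential, in the sense that small projections do not bound the chromatic number of the whole set. Consider the 0–1 functions on the pairs of $[n]$. Let $G_i$ join two functions if they differ on every pair containing $i$. Each $G_i\cup G_j$ is bipartite, as the value at $\{i,j\}$ shows. A set that is independent in every $G_i$ has at most $2^{n-2}$ restrictions to the pairs containing any given $i$. By Shearer's inequality [7], it has at most $2^{n(n-2)/2}$ members. Hence $\chi(G_1\cup\dots\cup G_n)\ge2^{n/2}$.
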